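# The Cost of Updating Associative Neural Networks at Linear Capacity

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A network of $n$ threshold neurons, with real weights and no self-connections, receives $\lfloor\alpha n\rfloor$ uniformly random binary vectors one at a time. At every stage it must hold all the vectors received so far as fixed points. It is shown that, for each fixed $0<\alpha<2$, the least possible number of weight changes per vector, averaged over the sequence, is of order $n\log^2 n$. The recursions of Venkatesh and Psaltis, by comparison, recompute the whole weight matrix at each step. The lower bound holds for every on-line algorithm, whatever its memory, precision, or computing power. The algorithm attaining it retains the vectors and uses asymmetric weights, and its networks correct random errors at a rate of order $1/\log n$ in one synchronous step. For $\alpha<1$, a second algorithm averages $O(n^{\omega-1}\log^5 n)$ arithmetic operations per vector, where $\omega>2$ is any exponent achievable for matrix multiplication.**

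## I. Introduction

### A. Updating an Associative Memory

Venkatesh and Psaltis [1] compare storage algorithms by their capacity and by the labor of adding one more vector, or *datum*, to those already stored. The outer-product rule has capacity $n/(4\log n)$ [2] and takes about $n^2/2$ operations per update. The spectral, or pseudo-inverse, rule (see also [3]) has capacity $n$ and takes about $2n^2$. They observe that building the spectral matrix recursively costs more than building it directly.

We ask how far these update costs can be reduced, and whether some surcharge for updating is unavoidable. Our main measure is the number of weights whose values change. We determine its order at every linear load below the maximal capacity $2n$ [1], [4]: on average, each neuron must change $\Theta(\log^2 n)$ weights per datum. Thus a typical weight is rewritten $\Theta(\log^2 n)$ times while the memory fills, whereas a direct construction writes it once.

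Later incremental rules, such as [5] and [6], aim at locality and capacity rather than sparse updates. The closest work we know concerns the metabolic cost of learning. Li and van Rossum [7] reduce this cost by accumulating changes in a transient store before consolidating them, and van Rossum and Pache [8] study rules that modify only selected synapses. Both examine particular rules. The lower bounds of Dagan, Kur, and Shamir [9] apply to general one-pass algorithms, but they concern working memory, which is unlimited here. For weight changes, we know of no earlier general lower bound beyond the immediate one of order $n$ per datum. Nor do we know of an earlier algorithm proved to reach linear capacity with $n\,\mathrm{polylog}\,n$ changes per datum.

### B. Organization

Section II defines the model. Section III states the lower bound. Section IV gives a matching construction, and a simpler one that also saves arithmetic. Theorem 1 is proved in Appendix I, and Theorems 2 and 3 in Appendix II.

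Logarithms are natural unless a base is shown, $|\cdot|$ is the Euclidean norm, and $z_-=\max(-z,0)$. The positive constants $c,C$ depend only on $\alpha$ (and on $\omega$ in Theorem 3) and may change from line to line. Throughout, $n$ is large.

## II. On-Line Storage

### A. The Network

Let $\mathbb B=\{-1,1\}$. A synchronous step of the network with weight matrix $W$ maps $u\in\mathbb B^n$ to $\operatorname{sgn}(Wu)$, with $\operatorname{sgn}0=1$. A state is *stable* if it is a fixed point of this map. We fix $\alpha\in(0,2)$ and put $m=\lfloor\alpha n\rfloor$. The datums $u^{(1)},\dots,u^{(m)}$ are independent and uniform on $\mathbb B^n$.

### B. Algorithms and Their Cost

*Definition:* An *on-line algorithm* produces real zero-diagonal matrices $W[0]=0,W[1],\dots,W[m]$, where $W[k]$ is a measurable function of $u^{(1)},\dots,u^{(k)}$ and an independent random seed. It *succeeds* if $u^{(s)}$ is stable under $W[k]$ whenever $s\le k\le m$.

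*Definition:* A *rewrite* is a triple $(i,j,k)$ with $w_{ij}[k]\ne w_{ij}[k-1]$. The total number of rewrites is denoted by $R$.

Some restriction on the diagonal is needed, since the identity matrix makes every state stable. Apart from this restriction, the definition includes the local and memoryless algorithms of [1].

### C. A Single Neuron

Fix a neuron $i$. Let $w_k\in\mathbb R^{n-1}$ be row $i$ of $W[k]$ without its diagonal entry, and put
$$x_s=\big(u_i^{(s)}u_j^{(s)}\big)_{j\ne i}.$$
The $x_s$ are independent and uniform on $\mathbb B^{n-1}$. Success implies
$$\langle w_k,x_s\rangle\ge0,\qquad s\le k\le m. \tag{2.1}$$
Conversely, strict inequality in (2.1) at every neuron implies success.

Before an update, each neuron gives the wrong sign for the new datum with probability $1/2$. This is the immediate lower bound of order $n$ rewrites per datum.

## III. A Lower Bound for All Algorithms

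*Theorem 1:* For each $\alpha\in(0,2)$ there is $c>0$ such that, uniformly over on-line algorithms,
$$P\{\text{the algorithm succeeds and } R\le c\,mn\log^2n\}\to0 .$$

We outline the proof. Consider one neuron over a short stretch of time in which it makes $r$ rewrites per datum, and normalize its weight vector to unit length at the start.

The old datums restrict its movement. Their fields are bounded on average, and this confines the successive weight vectors, after clipping, to a few clusters of radius $O(1/\sqrt{\log n})$.

The new datums force it to move. The weights must be correlated with the recent past, but cannot be correlated with the future. We measure this asymmetry with the kernel $1/(h+\frac12)$, where $h$ is the time lag. The positive half of the kernel sums to order $\log n$, although the whole kernel is a bounded operator.

Since $r$ rewrites offer only $O(r\log n)$ bits of useful choice, we obtain
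$$\log n\lesssim \frac{1}{\sqrt{\log n}}\cdot\sqrt{r\log n}.$$

The contrast between the Hilbert matrix and its triangular part is classical [10]. Adding contributions from many time scales is familiar from lower bounds for dynamic data structures [11].

*Remarks*

*1) Only stability is assumed:* The theorem requires no margin, no attraction, and no bound on the weights.

*2) Self-connections do not help a network that corrects errors:* Allow any diagonal, but require also that each single error in a stored datum be corrected in one synchronous step. Then $\langle w_k,x_s\rangle\pm w_{ii}[k]\ge0$ for both signs, so (2.1) holds. Moreover, $w_k=0$ forces $u_i^{(s)}=1$ for all $s\le k$. The proof uses only these two consequences of success, so the bound persists.

## IV. Sparse Update Algorithms

### A. A Base Vector with Patches

Each neuron keeps a dense *base vector*, which is rarely rebuilt, together with sparse *patches* for the recent datums. The schedule is the logarithmic method of Bentley and Saxe [12].

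Given a period $N=2^L$, write $k=k_0+r$, where $N$ divides $k_0$ and $0\le r<N$. The binary expansion of $r$ divides $(k_0,k]$ into consecutive blocks whose lengths are decreasing powers of two. These blocks are *active* at time $k$. We set
$$w_k=b+\sum_{I\text{ active}}p_I, \tag{4.1}$$
where the base vector $b$ stores the first $k_0$ datums and the patch $p_I$ serves the datums in $I$. Each patch is installed once and erased at most once.

*Parameters:* Fix $\beta\in(\alpha/2,1)$ and let $L=\lfloor\log_2(n/\log^2n)\rfloor$. For $0\le\ell<L$, put
$$h_\ell=\min(\ell+1,L-\ell),\qquad \sigma_\ell^2=\frac1{200\sqrt{h_\ell}\,\log^{3/2}n},\qquad P_\ell=\Big\lfloor\frac{1-\beta}{3}\,n\,2^{-(L-\ell)/2}\Big\rfloor .$$
Since $\sum_\ell h_\ell^{-1/2}\le4\sqrt L\le5\sqrt{\log n}$, we have
$$\sum_\ell\sigma_\ell^2\le\frac1{40\log n}. \tag{4.2}$$
Among the $n-1$ inputs of the neuron, fix disjoint sets consisting of a *base set* of size $\lfloor\beta n\rfloor$ and, for each $\ell$, a *pool* of size $P_\ell$.

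*Base:* Let $b$ be the shortest vector supported on the base set with $\langle b,x_s\rangle\ge1$ for all $s\le k_0$. If there is none of length at most $C_0$, the constant of Lemma 3, put $b=0$.

*Patches:* For a block $I$ of length $T=2^\ell$, let $y_I$ have components $y_s=1-\langle b,x_s\rangle$, $s\in I$. Put
$$\rho_I=\max\Big(1,\ 2\|y_I\|_\infty,\ \frac{2|y_I|}{\sqrt{h_\ell}}\Big),\qquad K_I=\lceil\rho_I^2/\sigma_\ell^2\rceil .$$
Consider the polytope of vectors $p$ supported on pool $\ell$ such that
$$\langle p,x_s\rangle=y_s\quad(s\in I),\qquad 0\le p_j\le\rho_I/K_I,\qquad \sum_jp_j\le\rho_I . \tag{4.3}$$
Let $p_I$ be its lexicographically first vertex, or $0$ if it is empty.

A vertex has at most $T+1$ components strictly between their bounds, and at most $K_I$ at the upper bound. Hence, in all cases,
$$\#\operatorname{supp}p_I\le K_I+T+1,\qquad |p_I|^2\le\sigma_\ell^2,\qquad \|p_I\|_\infty\le\sigma_\ell^2 . \tag{4.4}$$

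The program (4.3) selects from a large pool the few inputs best aligned with the required correction. This selection is responsible for the factor $h_\ell$, without which the construction would lose a logarithm.

### B. Rewrites and Error Correction

*Theorem 2:* For each $\alpha\in(0,2)$, with probability tending to one, the algorithm above has the following properties.

a) It succeeds.

b) It makes at most $Cm\log^2n$ rewrites in each row.

c) Let $s\le k\le m$, and reverse the components of $u^{(s)}$ independently with probability $\delta\le c/\log n$. One synchronous step under $W[k]$ then restores $u^{(s)}$, with probability at least $1-n^{-2}$ over the errors.

*Corollary 1:* For each $\alpha\in(0,2)$, the least rewrite budget within which an on-line algorithm can succeed with probability tending to one is $\Theta(mn\log^2n)$.

### C. Arithmetic Cost

The preceding algorithm solves linear and quadratic programs. At the price of a few more logarithms, the same schedule can be run with the two rules of [1], using the spectral rule for the base and outer products for the patches.

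Let $\alpha<1$, $J=\lceil\log^5n\rceil$, and $L=\lfloor\log_2(n/J)\rfloor$. Let $\Pi$ be the orthogonal projection onto the span of the first $k_0$ datums. For $i\ne j$, the base weights and the patch for a block $I$ of length $T$ are
$$b_{ij}=\frac{\Pi_{ij}}{1-\Pi_{ii}},\qquad (p_I)_{ij}=\frac{\log n}{JT}\,\mathbf 1\{j\le JT\}\sum_{s\in I}u_i^{(s)}u_j^{(s)} . \tag{4.5}$$
If the first $k_0$ datums are dependent, or some $\Pi_{ii}=1$, the base is set to zero.

*Theorem 3:* Let $0<\alpha<1$. Suppose that $T\times T$ matrices can be multiplied in $O(T^\omega)$ real arithmetic operations, where $2<\omega\le3$. The algorithm given by (4.1) and (4.5) succeeds with probability tending to one. Averaged over the $m$ datums, it uses $O(n\log^6n)$ rewrites and $O(n^{\omega-1}\log^5n)$ operations per datum.

This gives $O(n^{1.81})$ operations per datum with Strassen's method [13], and $O(n^{1.38})$ with [14].

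## V. Conclusion

At linear load, on-line storage requires $\Theta(n\log^2n)$ weight changes per datum on average. The quadratic update costs in [1] can therefore be greatly reduced. The surcharge for updating noted there is nevertheless unavoidable when cost is measured in rewrites, and it is a factor of order $\log^2n$.

Our upper bounds are averages over the sequence. Both constructions retain the datums and use asymmetric weights. We have not determined the leading constant, the optimal order at sublinear loads, or whether symmetric networks can attain the lower bound.

## Appendix I

We use standard facts about sub-Gaussian variables, nets, and norms of random matrices, as in [15]. If $Y$ is centered and $EY^4\le3(EY^2)^2$, Hölder's inequality gives
$$E\max(Y,0)=EY_-\ge\frac{(EY^2)^{1/2}}{2\sqrt3}. \tag{A.1}$$
Let $x$ be uniform on $\mathbb B^{n-1}$, and let $E_x$ denote expectation over $x$ alone. By (A.1), $E_x\langle y,x\rangle_-\ge|y|/4$ for every $y$.

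We quote the contraction principle and Talagrand's form of the Sudakov minoration for Bernoulli processes [16, Sec. 5.3].

*Lemma 1:* Let $y_1,\dots,y_D\in\mathbb R^{n-1}$.

a) Applying a 1-Lipschitz function that fixes $0$ to all their components does not increase $E_x\max_l\langle y_l,x\rangle$.

b) If $\|y_l\|_\infty\le\theta$ for all $l$, and $|y_l-y_{l'}|\ge\varepsilon$ for $l\ne l'$, then
$$E_x\max_l\langle y_l,x\rangle\ge c\min\big(\varepsilon\sqrt{\log D},\ \varepsilon^2/\theta\big),$$
where $c$ is absolute.

Put $Q=\lfloor n^{1/10}\rfloor$ and $K=\lfloor2n^{1/4}\rfloor$.

*Lemma 2:* Let $m/2\le t\le m$. With probability $1-o(1)$, uniformly in $t$, the following hold.

a) For all $y$, we have $t^{-1}\sum_{s\le t}|\langle y,x_s\rangle|\le C|y|$.

b) For all $y_0,\dots,y_Q$ supported on a common set of $K$ coordinates,
$$\frac1t\sum_{s\le t}\max_q\langle y_q,x_s\rangle_-\ \ge\ \frac12E_x\max_q\langle y_q,x\rangle_- .$$

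*Proof:* Part a) follows from the Cauchy–Schwarz inequality and the bound $C\sqrt n$ on the norm of the matrix with rows $x_s$.

For b), scale so that $\max_q|y_q|=1$. The function $F(x)=\max_q\langle y_q,x\rangle_-$ takes values in $[0,\sqrt K]$ and has mean at least $1/4$. Moving each $y_q$ by at most $1/(32\sqrt K)$ within the support changes $F$ by at most $1/32$. There is a net of this accuracy, covering all supports, of size at most
$$n^K(96\sqrt K)^{K(Q+1)}=\exp O(n^{0.35}\log n).$$
By Hoeffding's inequality, the empirical mean at a given net point falls more than $1/16$ below its expectation with probability at most $e^{-t/(128K)}\le e^{-cn^{3/4}}$. With probability $1-o(1)$, therefore, every $F$ has empirical mean at least $E_xF-1/8\ge E_xF/2$. □

*Proposition 1:* There is $\gamma>0$ with the following property. Uniformly over algorithms, neurons $i$, and times $m/2\le t\le m-Q^2$, the event
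$$\mathcal E=\{\text{success, with at most }\gamma Q^2\log^2n\text{ rewrites in row }i\text{ at steps }t+1,\dots,t+Q^2\}$$
has probability $o(1)$.

*Proof:* Let $R_0=\lfloor\gamma Q^2\log^2n\rfloor$, where $\gamma\le1$ will be chosen last. No other constant depends on $\gamma$. We discard several events of probability $o(1)$ and show that $\mathcal E$ cannot occur on what remains.

Success with $w_t=0$ requires $u_i^{(s)}=1$ for all $s\le t$, so we may assume $w_t\neq0$. Divide $w_t$ and all later weight vectors by $|w_t|$. Let $a$ be obtained from $w_t$ by setting to zero its *heavy* components, those exceeding $n^{-1/8}$ in magnitude. There are at most $n^{1/4}$ of them. Put
$$\Delta_q=w_{t+qQ}-a,\qquad 0\le q\le Q.$$
Let $\mathcal G_q$ be generated by the seed and the first $t+qQ$ datums. Then $a$ is $\mathcal G_0$-measurable and $\Delta_q$ is $\mathcal G_q$-measurable. On $\mathcal E$, all the $\Delta_q$ are supported on the heavy and rewritten coordinates, which number at most $n^{1/4}+R_0\le K$.

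*Step 1: The old datums.* By (2.1), $\langle\Delta_q,x_s\rangle_-\le|\langle a,x_s\rangle|$ for all $q$ and all $s\le t$. Lemma 2 gives a constant $M$ with
$$E_x\max_q\langle\Delta_q,x\rangle_-\le M|a|.$$
By (A.1), $|\Delta_q|\le4M|a|$. In particular, $1=|a+\Delta_0|\le(1+4M)|a|$. Using $|a|\le1$ and the symmetry of $x$, we obtain
$$E_x\max_q\langle\Delta_q,x\rangle\le M,\qquad|\Delta_q|\le4M,\qquad|a|\ge a_0:=\frac1{1+4M}. \tag{A.2}$$

*Step 2: The new datums.* Let $\chi(x)=\mathbf 1\{\langle a,x\rangle<0\}$ and $\mu=E_x[\chi(x)x]$. Define
$$\xi_p=\frac1Q\sum_{s=t+(p-1)Q+1}^{t+pQ}\big(\chi(x_s)x_s-\mu\big),\qquad1\le p\le Q.$$
Given $\mathcal G_0$, these vectors are independent and centered, and $\xi_p$ is independent of $\mathcal G_{p-1}$. Since $|\chi(x)\langle y,x\rangle|\le|\langle y,x\rangle|$, they are sub-Gaussian:
$$E\big[e^{\langle y,\xi_p\rangle}\mid\mathcal G_{p-1}\big]\le e^{C|y|^2/Q}\qquad\text{for all }y. \tag{A.3}$$

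Let $f_q$ be $\Delta_q$ with each component clipped to $[-\theta,\theta]$, where $\theta=\log^{-2}n$. It is $\mathcal G_q$-measurable. Put $\eta=C\sqrt{(\log n)/Q}$. By (A.3) and a union bound, with probability $1-o(1)$,
$$\|\xi_p\|_\infty\le\eta,\quad|\langle a,\xi_p\rangle|\le\eta\quad\text{for all }p,\qquad|\langle f_q,\xi_p\rangle|\le\eta|f_q|\quad\text{for all }p>q. \tag{A.4}$$

We next bound the contribution of $\mu$. By (A.1) and (A.2), $\langle a,\mu\rangle\le-a_0/4$. With $Z=\sum_{l\ne j}a_lx_l$,
$$\mu_j=\tfrac12\big(P_x\{Z<-a_j\}-P_x\{Z<a_j\}\big).$$
Thus $\mu_j=0$ on the heavy coordinates. Since $|a|\ge a_0$ and $\|a\|_\infty\le n^{-1/8}$, the Berry–Esseen theorem gives $|\mu_j|\le Cn^{-1/8}$ on the others. Therefore
$$|\langle\Delta_q,\mu\rangle|\le4M\sqrt{R_0}\cdot Cn^{-1/8}=o(1).$$

For $p\le q$, (2.1) gives $\langle a+\Delta_q,\ \xi_p+\mu\rangle\ge0$. Hence $\langle\Delta_q,\xi_p\rangle\ge a_0/4-o(1)$. Also $\|\Delta_q-f_q\|_1\le|\Delta_q|^2/\theta=O(\log^2n)$, so by (A.4) clipping changes this inner product by $o(1)$. Uniformly in $p$ and $q$, then,
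$$\langle f_q,\xi_p\rangle\ge a_0/5\quad(p\le q),\qquad\langle f_q,\xi_p\rangle=o(1)\quad(p>q). \tag{A.5}$$

*Step 3: Clustering.* By (A.2) and Lemma 1a), $E_x\max_q\langle f_q,x\rangle\le M$. Put $\varepsilon^2=A/\log n$, so that $\varepsilon^2/\theta\to\infty$. If the constant $A$ is large enough, Lemma 1b) shows that every $\varepsilon$-separated subfamily of the $f_q$ has at most $\sqrt Q$ members.

Scan $q=1,\dots,Q$, and call $q$ a *center* if $|f_q-f_{q'}|>\varepsilon$ for every earlier center $q'$. There are at most $\sqrt Q$ centers. Each $q$ has a center $\pi(q)\le q$ with $|f_q-f_{\pi(q)}|\le\varepsilon$.

Let $H=\lfloor Q^{1/4}\rfloor$, and call $q$ *good* if $\pi(q)\le q-H$. At most $H\sqrt Q\le Q/2$ indices are not good. For those, redefine $\pi(q)=q$. The array $v=(v_1,\dots,v_Q)$ given by $v_q=f_q-f_{\pi(q)}$ then satisfies
$$|v|\le\varepsilon\sqrt Q. \tag{A.6}$$

*Step 4: A lower bound on a correlation.* Let $\kappa(h)=1/(h+\frac12)$ for $-H\le h<H$, and $\kappa(h)=0$ otherwise. Define the linear form
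$$S(v)=\sum_{q,p=1}^Q\kappa(q-p)\langle v_q,\xi_p\rangle .$$
Only good $q$ contribute. For such $q$, the indices $q-H<p\le q$ all exceed $\pi(q)\geq1$, so (A.5) gives $\langle v_q,\xi_p\rangle\ge a_0/5-o(1)$. For $p>q$ it gives $\langle v_q,\xi_p\rangle=o(1)$. The positive and negative halves of $\kappa$ have the same absolute sum, which is at least $\log H$. Hence
$$S(v)\ge cQ\log n. \tag{A.7}$$

*Step 5: An upper bound on the same correlation.* The Toeplitz matrix $[\kappa(q-p)]$ has operator norm at most
$$\sup_\phi\Big|\sum_h\kappa(h)e^{\mathrm ih\phi}\Big|=\sup_\phi\Big|2\sum_{h=0}^{H-1}\frac{\sin(h+\frac12)\phi}{h+\frac12}\Big|\le C,$$
because the partial Fourier sums of a square wave are uniformly bounded. By (A.3), every fixed array $v'$ therefore satisfies
$$Ee^{S(v')}\le e^{C|v'|^2/Q}. \tag{A.8}$$

Let $\Omega$ be the set of pairs $(q,j)$ with $(f_q)_j\ne(f_{q-1})_j$. Each such pair requires a separate rewrite, so $\#\Omega\le R_0$. Since
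$$v_q=\sum_{\pi(q)<q'\le q}(f_{q'}-f_{q'-1}),$$
the array $v$ lies in a subspace of dimension at most $R_0$ determined by $(\pi,\Omega)$. There are at most $Q^Q(Qn)^{R_0}\le e^{CR_0\log n}$ possible pairs $(\pi,\Omega)$.

Take a $\frac12$-net of at most $5^{R_0}$ points in the unit sphere of each of these subspaces, and apply (A.8) with a union bound. With probability $1-o(1)$,
$$S(v')\le C|v'|\sqrt{R_0(\log n)/Q}$$
holds throughout all the subspaces. By (A.6),
$$S(v)\le C\varepsilon\sqrt{R_0\log n}\le C\sqrt{A\gamma}\;Q\log n .$$
For small enough $\gamma$, this contradicts (A.7). □

*Proof of Theorem 1*

The second half of the sequence contains at least $m/(3Q^2)$ disjoint intervals of length $Q^2$. By Proposition 1 and Markov's inequality, with probability $1-o(1)$ the event $\mathcal E$ occurs for at most half of the pairs consisting of a neuron and an interval. In that case success implies
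$$R\ge\frac n2\cdot\frac m{3Q^2}\cdot\gamma Q^2\log^2n=\frac\gamma6\,mn\log^2n .\qquad\square$$

## Appendix II

The first lemma supplies the base vector. The existence of a positive margin below load 2 goes back to Gardner [17]. We need it with a small failure probability and with small weights.

*Lemma 3:* There is a constant $C_0$ such that, for a given neuron, the following holds with probability $1-O(n^{-2})$. For every $k\le m$, the inequalities $\langle b,x_s\rangle\ge1$, $s\le k$, have a solution supported on the base set. The shortest one satisfies $|b|\le C_0$ and $\|b\|_\infty\le C\sqrt{(\log n)/n}$.

*Proof:* Let $d=\lfloor\beta n\rfloor$, and let $X$ be the $m\times d$ matrix of base components of the $x_s$. Let $\Lambda$ be the set of nonnegative unit vectors in $\mathbb R^m$, and put $\tau=\min_{\lambda\in\Lambda}|X^T\lambda|$.

We use the lower bound of Oymak and Tropp [18, Theorem II]. For a random sign matrix with proportional dimensions and a closed set $\Lambda$ of unit vectors, it gives, with probability $1-o(1)$,
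$$\tau\ge\sqrt d-E\max_{\lambda\in\Lambda}\langle G,\lambda\rangle-o(\sqrt n),$$
where $G$ is standard Gaussian. Here the expectation is at most $\sqrt{m/2}$. Since $\beta>\alpha/2$, it follows that $E\tau^2\ge cn$.

Deleting a column $z$ lowers $\tau^2$ by an amount between $0$ and $\langle z,\lambda'\rangle^2$. Here $\lambda'$ is a minimizer for the remaining columns, chosen independently of $z$. The Doob martingale differences of $\tau^2$ over the columns thus have bounded moments of every order. Burkholder's inequality gives $E|\tau^2-E\tau^2|^8=O(n^4)$. With probability $1-O(n^{-3})$, therefore, $\tau\ge c\sqrt n$ both for $X$ and for $X$ with any one column deleted.

The convex hull of the rows of $X$ is then at distance at least $\tau/\sqrt m$ from the origin. This gives a solution of length at most $\sqrt m/\tau\le C_0$, and likewise with any one column deleted.

Now fix $k$ and $j$. Let $z$ consist of the first $k$ entries of column $j$, and let $X'$ consist of the first $k$ rows of $X$ with that column set to zero. Let $b'$ be the shortest solution with $b'_j=0$. The Kuhn–Tucker conditions provide $\lambda\ge0$, depending only on $X'$, with $b'=X'^T\lambda$ and $\sum_s\lambda_s=|b'|^2$. In particular $|\lambda|\le C/\sqrt n$. Since $|b|\le|b'|$,
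$$|b'|^2\le\sum_s\lambda_s\langle b,x_s\rangle=\langle b',b\rangle+b_j\langle\lambda,z\rangle\le|b'|^2-\tfrac12b_j^2+b_j\langle\lambda,z\rangle .$$
So $|b_j|\le2|\langle\lambda,z\rangle|$. As $z$ is independent of $\lambda$, Hoeffding's inequality and a union bound over $j$ and $k$ finish the proof. □

The next lemma supplies the patches. It is a bounded-coefficient version of the inclusion theorem for random polytopes of Litvak *et al.* [19]. The method of counting points in half-spaces is used for such inclusions in [20].

*Lemma 4:* Let $z_1,\dots,z_P$ be independent and uniform on $\mathbb B^T$. Let $g>0$ and $\nu=e^{-g}/144$. With probability at least $1-4(2P+1)^{T+1}e^{-P\nu/16}$, the following holds for every $y\in\mathbb R^T$ with $\|y\|_\infty\le\frac12$ and $|y|^2\le g$, and every integer $1\le K\le P\nu/2$. There are coefficients $p_j$ with
$$y=\sum_jp_jz_j,\qquad0\le p_j\le1/K,\qquad\sum_jp_j\le1 .$$

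*Proof:* Fix such a $y$ and a vector $v\ne0$. Under the product law on $\mathbb B^T$ with mean $y$, each coordinate has kurtosis $(1+3y_s^2)/(1-y_s^2)\le3$. Thus (A.1) applies to $\langle z-y,v\rangle$. By Cauchy–Schwarz, the half-space $\{z:\langle z,v\rangle\ge\langle y,v\rangle\}$ has probability at least $1/12$ under this law.

The density of this law with respect to the uniform law has second moment $\prod_s(1+y_s^2)\le e^g$. By Cauchy–Schwarz again, the half-space has uniform probability at least $\nu$.

Vapnik's relative deviation inequality [21] states that, for $P$ samples and a class of sets with growth function $\Gamma$, the probability that some set of measure $q$ has empirical measure below $q-\epsilon\sqrt q$ is at most $4\Gamma(2P)e^{-P\epsilon^2/4}$. For half-spaces in $\mathbb R^T$ we have $\Gamma(2P)\le(2P+1)^{T+1}$. Take $\epsilon=\sqrt\nu/2$. With the stated probability, every half-space of measure at least $\nu$ contains at least $P\nu/2\geq K$ of the $z_j$.

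For each $v$, the average of $K$ such points is an admissible combination whose inner product with $v$ is at least $\langle y,v\rangle$. No hyperplane therefore strictly separates $y$ from the compact convex set of admissible combinations, so $y$ belongs to it. □

*Proof of Theorem 2*

Fix a neuron. All exceptional events below have total probability $O(n^{-2})$, which permits a union bound over neurons. We assume the conclusion of Lemma 3.

*Size of the corrections.* The base vector always has length at most $C_0$. Given the datums before a period, the $y_s$ in that period are therefore independent and uniformly sub-Gaussian. The inequalities of Hoeffding, Bernstein, and Burkholder give, respectively,
$$\max_sy_s^2\le C\log n,\qquad|y_I|^2\le C(\#I+\log n)\ \text{ for all blocks }I,\qquad\sum_sy_s^4\le Cm. \tag{B.1}$$

*Feasibility of the patches.* For a block $I$ of length $T=2^\ell$, apply Lemma 4 to the vectors $z_j=((x_s)_j)_{s\in I}$, with $j$ in pool $\ell$. Take $g=h_\ell/4$ and $y=y_I/\rho_I$. Since $e^{-g}\ge2^{-(L-\ell)/2}$,
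$$P_\ell e^{-g}\ge cn2^{\ell-L}\ge cT\log^2n .$$
The failure probability is thus at most $e^{-c\log^2n}$. It remains to check that $K_I\le P_\ell e^{-g}/288$.

If $T\ge\log^2n$, then (B.1) and $h_\ell\le2\log n$ give $\rho_I^2\le CT/h_\ell$. Hence $K_I=O(T\log^{3/2}n)$, which suffices. If $T<\log^2n$, then $K_I$ is at most a power of $\log n$, while $h_\ell\le\ell+1$ gives $P_\ell e^{-g}\ge c\sqrt{n/T}$. So (4.3) is feasible for every block.

*Part a).* Fix $s\le k$. If $s\le k_0$, then $\langle b,x_s\rangle\ge1$. Otherwise $s$ lies in an active block $I$, and $\langle b+p_I,x_s\rangle=1$. In both cases
$$\langle w_k,x_s\rangle\ge1+\langle e,x_s\rangle,$$
where $e$ is the sum of the active patches whose blocks do not contain $s$.

The vector $e$ is supported on the pools. It is determined by the base components of all the $x_{s'}$ and the pool components of those with $s'\ne s$. It is therefore independent of the pool components of $x_s$. Active patches have disjoint supports, so (4.2) and (4.4) give $|e|^2\le1/(40\log n)$ in all cases. By Hoeffding's inequality, $P\{\langle e,x_s\rangle<-\frac12\}\le n^{-5}$. A union bound yields
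$$\langle w_k,x_s\rangle\ge\tfrac12,\qquad s\le k\le m. \tag{B.2}$$

*Part b).* The blocks of length $T=2^\ell$ are disjoint and number at most $m/T$. By (B.1) and Cauchy–Schwarz,
$$\sum_{\#I=T}\rho_I^2\le\frac mT+4\Big(\frac mT\sum_sy_s^4\Big)^{1/2}+\frac4{h_\ell}\sum_sy_s^2\le\frac{Cm}{h_\ell},$$
where we used $h_\ell\le\ell+1\le C\sqrt T$. By (4.4), installing and erasing all the patches takes at most
$$\sum_I2(K_I+\#I+1)\le Cm\sum_{\ell<L}\Big(\frac{\log^{3/2}n}{\sqrt{h_\ell}}+1\Big)\le Cm\log^2n$$
rewrites. Rebuilding the base takes at most $nm/N\le2m\log^2n$ more.

*Part c).* Lemma 3, (4.2), and (4.4) give $|w_k|\le C$ and $\|w_k\|_\infty\le\log^{-3/2}n$. After the errors, the field at neuron $i$, multiplied by $u_i^{(s)}$, is a sum of independent terms. Its mean is at least $(1-2\delta)/2$ by (B.2), and its variance is at most $C\delta$. By Bernstein's inequality, it is nonpositive with probability at most
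$$\exp\Big(-\frac{c}{\delta+\log^{-3/2}n}\Big).$$
This is below $n^{-3}$ when $\delta\log n$ is at most a small constant. Summing over the neurons completes the proof. □

*Proof of Theorem 3*

*Stability.* Let $U$ have the first $k_0$ datums as its columns. Let $r^T$ be its row $i$, and let $V$ consist of the other rows. A random $(n-1)\times m$ sign matrix with $\alpha<1$ has least singular value at least $c\sqrt n$, with probability $1-e^{-cn}$ [19]. The same bound then holds for $V$, for all $i$ and all $k_0>0$.

Since $\Pi u^{(s)}=u^{(s)}$, row $i$ of the base satisfies $\langle b,x_s\rangle=1$ for $s\le k_0$. From $\Pi^2=\Pi$ and the Sherman–Morrison formula,
$$|b|^2=\frac{\Pi_{ii}}{1-\Pi_{ii}}=r^T(V^TV)^{-1}r\le C.$$
For $k_0=0$ we have $b=0$. Later datums are independent of $b$. With probability $1-o(1)$, therefore, $|\langle b,x_s\rangle|\le C\sqrt{\log n}$ for every neuron and all $s>k_0$.

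For $k_0<s\le k$, the term of (4.5) belonging to datum $s$ adds at least $\frac12\log n$ to $\langle w_k,x_s\rangle$. For any $s\le k$, the patch terms belonging to other datums add a weighted sum of independent signs, with variance at most
$$\sum_{\ell<L}2^\ell\cdot J2^\ell\cdot\Big(\frac{\log n}{J2^\ell}\Big)^2=O(\log^{-2}n).$$
This sum exceeds $\frac12$ in magnitude with probability at most $2e^{-c\log^2n}$. Hence, with probability $1-o(1)$, all the inequalities (2.1) are strict at every neuron.

*Cost.* There are $O(J)$ rebuilds. Each takes at most $n^2$ rewrites and $O(n^\omega)$ operations, since the positive definite matrix $U^TU$ can be inverted by recursive block elimination [13].

A patch of length $T$ is the product of an $n\times T$ matrix and a $T\times JT$ matrix. Computing, installing, and erasing it takes $O(JnT^{\omega-1})$ operations and at most $2JnT$ rewrites. There are at most $m/T$ such patches. Summing over $T=2^\ell$ gives totals of $O(Jn^\omega)$ operations and $O(Jmn\log n)$ rewrites. Dividing by $m$ gives the stated averages. □
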